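# Jacobi Recirculation Revisited: Proving Convergence by Cutting the Loop at the Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation adds feedback from a deep layer of a transformer to a shallow one, and Jacobi recirculation evaluates this feedback in parallel rounds. Its main convergence theorem states that the rounds contract geometrically when an explicit feedback gain $\chi$ is below one. However, the existing proof reaches this single number through a matrix inequality, two matrix inversions, a telescoping product identity, and the Banach fixed-point theorem. In this work, we prove the same theorem, with the same hypotheses and constants, from scalar recursions and a finite geometric sum. The argument also weakens the condition on the starting point, and an affine example shows that its error bound is the best one that holds uniformly in the sequence length.

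## 1 Introduction and Related Work

A causal recurrence can be evaluated by updating all positions at once and repeating. This iteration becomes exact after as many rounds as there are positions (Song et al., 2021), and it has been applied to latent reasoning (Wu et al., 2025), feedback between layers (Cai et al., 2026), and test-time training (Loo et al., 2026). Anonymous (2026), cited below as JR, applies it to the recirculation method of Mozer et al. (2026). The main theorem of JR turns Lipschitz bounds for single layers into a geometric rate for the whole iteration, even though no layer need contract (JR Theorem B.17, sharpened in Corollary B.18).

However, the proof in JR, which is the only one we know, is indirect. It treats the errors in the freshly written cache as unknowns and derives a system of inequalities for them. It then solves the system, shows that the resulting matrix has rank one, and computes its spectral radius.

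In this work, we measure the error at the output of the mixer. All feedback passes through this one array, so there is no system to solve. Multiplying gains around a loop is the classical small-gain argument (Zames, 1966). We combine it with the finite termination noted by Song et al. (2021), which supplies the fixed point without a limit. Section 4 lists the steps that we keep from JR.

**Contributions.** (1) We give a short, self-contained proof of the main theorem of JR at full strength (Appendices B.1–B.3). (2) We show that its threshold and its layerwise error bound cannot be improved uniformly in the sequence length. (3) We recover the gradient bound of JR without implicit differentiation.

## 2 Preliminaries

**Layers and caches.** Fix an input with positions $0,\dots,T-1$ and let $z_d$ be its array of states at the destination layer. Number the layers above the destination $1,\dots,m$, with the source at layer $p\le m$. Layer $i$ consists of two deterministic maps. The map $V_i(h)$ computes keys and values position by position. The map $F_i(h,c)$ computes the layer output, whose entry $t$ depends only on $h_t$ and the cached entries $c_0,\dots,c_{t-1}$. The mixer $z_d+\varepsilon H(z_d,u)$, with $\varepsilon\ge0$, also acts position by position.

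For an array, put $\|h\|=\max_t\|h_t\|_2$. A cache $C=(C_1,\dots,C_m)$ holds one array per layer, and $C[t]$ is its column at position $t$. We write
$$|C|=(\|C_1\|,\dots,\|C_m\|)$$
and compare vectors entrywise. For positive weights $w$, put $\|e\|_w=\max_i|e_i|/w_i$ and $\|C\|_w=\max_i\|C_i\|/w_i$. Columns are normed likewise, so that $\|C\|_w=\max_t\|C[t]\|_w$.

**Recirculation.** An ordinary forward pass from an array $x$ writes a cache $N(x)$:
$$U_0=x,\qquad N_i(x)=V_i(U_{i-1}),\qquad U_i=F_i(U_{i-1},N_i(x)).\tag{1}$$
A source pass reads a given cache $C$ and yields a mixed state $X(C)$:
$$S_0=z_d,\qquad S_i=F_i(S_{i-1},C_i),\qquad X(C)=z_d+\varepsilon H(z_d,S_p).\tag{2}$$
*Sequential recirculation* visits $t=0,1,\dots$ in order. It evaluates (2) at position $t$, evaluates (1) at position $t$ from the resulting mixed state, and stores the new keys and values as column $t$. Both evaluations read the columns already stored. We call the final cache $C^\star$.

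*Jacobi recirculation* iterates
$$C^{(k+1)}=\widehat G(C^{(k)}),\qquad \widehat G=N\circ X,$$
normally from the plain cache $C^{\rm pl}=N(z_d)$.

## 3 Convergence of Jacobi Recirculation

### 3.1 Recirculation as a loop of two maps

We use the hypotheses of JR Assumption B.1 and Lemma B.5, dropping convexity of the domain and uniformity in $\varepsilon$.

**Assumption 1** (Local sensitivity bounds). *The map $\widehat G$ is defined on a set $\mathcal U$. There are constants $a_i,b_i,\kappa_i,\lambda\ge0$ such that*
$$\begin{aligned}\|F_i(h,c)-F_i(h',c')\|&\le a_i\|h-h'\|+b_i\|c-c'\|,\\ \|V_i(h)-V_i(h')\|&\le\kappa_i\|h-h'\|,\\ \|H(z_d,u)-H(z_d,u')\|&\le\lambda\|u-u'\|\end{aligned}$$
*for corresponding arguments in the evaluations of $\widehat G(C)$ and $\widehat G(C')$, for all $C,C'\in\mathcal U$. For statements about the plain start, we also require that $C^{\rm pl}\in\mathcal U$ and that the two layer bounds hold between the passes $N(z_d)$ and $N(X(C^{\rm pl}))$, and we fix $h_0\ge\|H(z_d,S_p(C^{\rm pl}))\|$.*

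With empty products equal to one, define
$$\Gamma_i=\prod_{j\le i}(a_j+b_j\kappa_j),\qquad \widehat g_i=\kappa_i\Gamma_{i-1},\qquad \chi=\varepsilon\lambda\,(\Gamma_p-a_1\cdots a_p).$$
Define also linear forms on $\mathbb R^m$, all with nonnegative coefficients, by
$$s_0(e)=0,\qquad s_i(e)=a_i\,s_{i-1}(e)+b_ie_i,\qquad \sigma=\varepsilon\lambda s_p.\tag{3}$$
These quantities describe one trip around the loop. The map $N$ turns a state error $\delta$ into layer errors of at most $\delta\widehat g$. The map $X$ turns layer errors $e$ into a state error of at most $\sigma(e)$. The gain of the trip is $\sigma(\widehat g)$, and this equals $\chi$ (Lemma B.1).

### 3.2 Convergence guarantees

We state exactness, then an error bound, and then the main theorem. The proofs are in Appendix B.

**Lemma 1** (Exact prefixes). *From any start, if $k$ rounds are defined, then $C^{(k)}[t]=C^\star[t]$ at every position $t<k$.*

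The source pass at position $t$ reads only earlier columns, so its states and logits are then exact for $t\le k$. The next result controls the remaining positions, for any value of $\chi$.

**Proposition 1** (Error from the plain cache). *Let Assumption 1 hold, and put $r_k=\varepsilon h_0\sum_{j=k}^{T-1}\chi^j$, where $\chi^0=1$. Suppose $\mathcal U$ contains $Q=\{C:|C-C^{\rm pl}|\le r_0\widehat g\}$. Then the iterates from $C^{\rm pl}$ stay in $Q$, the cache $C^\star$ lies in $Q$ and is the only fixed point of $\widehat G$, and*
$$|C^{(k)}-C^\star|\le r_k\,\widehat g\qquad(k\ge0).$$

One clause of the main theorem concerns the *comparison matrix* of JR. In our notation it is $M=\varepsilon(I-A)^{-1}B$, where
$$(Ae)_i=\kappa_i s_{i-1}(e),\qquad Be=\lambda s_p(e)\,g,\qquad g_i=\kappa_i\,a_1\cdots a_{i-1}.$$
The matrix $A$ is strictly lower triangular, so the inverse exists. The other clauses do not use these matrices.

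**Theorem 1** (JR Theorem B.17 and Corollary B.18). *Let Assumption 1 hold. In (a) and (c), suppose $\chi<\rho<1$ and set*
$$\omega=\mathbf 1+\tau\widehat g\ \ge\mathbf 1,\qquad \tau=\frac{\sigma(\mathbf 1)}{\rho-\chi}.$$

*(a) For all $C,C'\in\mathcal U$, we have $\|\widehat G(C)-\widehat G(C')\|_\omega\le\rho\|C-C'\|_\omega$. On every $\|\cdot\|_\omega$-ball contained in $\mathcal U$, and with $\max\varnothing=0$,*
$$\|\widehat G(C)[t]-\widehat G(C')[t]\|_\omega\le\rho\max_{j<t}\|C[j]-C'[j]\|_\omega .$$

*(b) Some weighted maximum norm gives $M$ an induced norm below one if and only if $\chi<1$.*

*(c) Put $D_\omega=h_0\|\widehat g\|_\omega$. Suppose $\mathcal U$ contains $\mathcal B=\{C:\|C-C^{\rm pl}\|_\omega\le R\}$ and $\varepsilon D_\omega\le(1-\rho)R$. Then $\widehat G(\mathcal B)\subseteq\mathcal B$, the cache $C^\star$ lies in $\mathcal B$ and is the only fixed point, and the iterates from $C^{\rm pl}$ satisfy, for all $k\ge0$,*
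$$|C^{(k)}-C^\star|\le\frac{\varepsilon h_0\,\chi^k}{1-\chi}\,\widehat g,\qquad \|C^{(k)}-C^\star\|_\omega\le\frac{\varepsilon D_\omega\,\chi^k}{1-\chi}\le\frac{\varepsilon D_\omega\,\rho^k}{1-\rho}.$$

These bounds do not depend on $T$ when the assumed constants do not.

**Sharpness of the feedback condition.** Part (b) shows that one method of proof fails when $\chi\ge1$. Appendix B.4 shows that the conclusion itself can fail: the error after any fixed number of rounds can be unbounded in $T$. For $\chi<1$, the same example attains the layerwise bound in (c) as $T\to\infty$.

**Convergence of the training gradient.** Since $C^\star=C^{(T)}$, the exact cache is a finite composition and can be differentiated by the chain rule. Appendix B.5 uses this to recover the gradient bound of JR with its original constants.

## 4 Comparison with the Original Proof

**Steps removed.** Table 1 compares the two proofs. The main saving comes from bounding the fresh keys and values at the layer where they are written. JR carries them as unknowns, which leads to the implicit inequality in the first row and to the algebra in the second.

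*Table 1: The two proofs of Theorem 1.*

| Step | JR | This paper |
|---|---|---|
| One round | Derive $e^+\le Ae^++\varepsilon Be$ and invert $I-A$ (Lemma B.3) | One scalar recursion for each pass |
| Value of $\chi$ | Apply a telescoping identity twice and take a spectral radius (Lemma B.16) | $\Gamma_i=a_i\Gamma_{i-1}+b_i\widehat g_i$ |
| First round | Separate estimate (Lemma B.5) | A case of the forward-pass bound |
| Fixed point | Banach's theorem and equivalence of two fixed-point equations | Lemma 1 |
| Rate $\chi^k$ | Invert $I-M$ (Corollary B.18) | Sum the increments |

**Steps retained.** JR already factors a round into a source pass and a recirculated pass. Its Lemma B.5 proves our forward-pass bound for one pair of inputs, and we observe that using it for all pairs makes the gain matrix unnecessary. The weights $\omega$ are part of the statement, and their verification, the splicing step in (a), and the invariance estimate in (c) follow JR. All of these steps are proved below.

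## 5 Conclusion

Jacobi recirculation alternates two maps whose gains multiply to $\chi$. Its increments are therefore bounded by a geometric sequence, and causality makes them vanish after $T$ rounds. Summing them gives the best length-independent error bound that the layerwise hypotheses allow.

## A Limitations and Future Work

**Limitations.** We simplify an existing theorem using classical tools. Like JR, we work in exact arithmetic and do not verify Assumption 1 for pretrained models. Our extremal example is an affine causal system, so it shows sharpness under Assumption 1 and not within the narrower class of transformers.

**Future work.** A better length-independent bound must use information beyond these constants, such as cancellation between layers.

## B Statements and Proofs

Appendices B.1–B.3 contain the complete proof of Theorem 1 and invoke no outside result. Appendices B.4 and B.5 are supplements.

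### B.1 Exactness from causality

*Proof of Lemma 1.* We induct on $k$, the case $k=0$ being empty. At a position $t<k$, the source pass on $C^{(k-1)}$ reads only columns before $t$, which are exact by induction. The first $k$ entries of $X(C^{(k-1)})$ are therefore the sequential mixed states. Evaluating (1) on them one position at a time is exactly how sequential recirculation writes its first $k$ columns. Those columns are thus defined and equal to the columns of $C^{(k)}$. ∎

### B.2 The gain around the loop

Lemma B.1 bounds each half of a round and computes their combined gain.

**Lemma B.1** (Loop gain). *For the pairs of passes covered by Assumption 1,*
$$|N(x)-N(x')|\le\|x-x'\|\,\widehat g,\qquad \|X(C)-X(C')\|\le\sigma(|C-C'|).\tag{4}$$
*Moreover,*
$$s_i(\widehat g)=\Gamma_i-a_1\cdots a_i\quad(0\le i\le m),\qquad\text{and so}\qquad\sigma(\widehat g)=\chi.\tag{5}$$

*Proof.* Let $\Delta$ denote the norm of a difference between the two passes. In (1), $\Delta N_i\le\kappa_i\Delta U_{i-1}$, and hence $\Delta U_i\le(a_i+b_i\kappa_i)\Delta U_{i-1}$. Thus $\Delta N_i\le\kappa_i\Gamma_{i-1}\|x-x'\|$.

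In (2), $\Delta S_0=0$ and $\Delta S_i\le a_i\Delta S_{i-1}+b_i\Delta C_i$. Comparison with (3) gives $\Delta S_p\le s_p(|C-C'|)$, and the mixer contributes the factor $\varepsilon\lambda$.

Finally, $\Gamma_i=a_i\Gamma_{i-1}+b_i\widehat g_i$. So $\Gamma_i-a_1\cdots a_i$ starts at zero and obeys the recursion (3) with $e=\widehat g$. ∎

Composing the two bounds in (4) gives, for $C,C'\in\mathcal U$,
$$|\widehat G(C)-\widehat G(C')|\le\sigma(|C-C'|)\,\widehat g.\tag{6}$$

### B.3 Convergence and contraction

We apply (6) twice: to errors bounded by a multiple of $\widehat g$ for Proposition 1, and to errors bounded by a multiple of $\omega$ for Theorem 1.

*Proof of Proposition 1.* We show for $k=0,\dots,T$ that
$$C^{(k)}\in Q\qquad\text{and}\qquad|C^{(k+1)}-C^{(k)}|\le\varepsilon h_0\chi^k\,\widehat g.\tag{7}$$
For $k=0$, use (4) with $x=X(C^{\rm pl})$ and $x'=z_d$. For $1\le k\le T$, summing the earlier increments places $C^{(k)}$ in $Q\subseteq\mathcal U$. By (6) and (5), the next increment is at most $\varepsilon h_0\chi^{k-1}\sigma(\widehat g)\,\widehat g=\varepsilon h_0\chi^k\widehat g$.

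Lemma 1 now gives $C^{(T)}=C^{(T+1)}=C^\star$, so $C^\star$ is a fixed point in $Q$. The same lemma, started at any fixed point, shows that there is no other. Summing (7) from $k$ to $T-1$ gives the error bound. ∎

*Proof of Theorem 1.* (a) By (5) and the choice of $\tau$, we have $\sigma(\omega)=\sigma(\mathbf 1)+\tau\chi=\rho\tau$. Hence every $e\ge0$ satisfies
$$\sigma(e)\,\widehat g\le\|e\|_\omega\,\rho\tau\widehat g\le\rho\|e\|_\omega\,\omega.\tag{8}$$
Together with (6), this proves the contraction. For the column bound, let $C''$ take its columns before $t$ from $C'$ and the rest from $C$. Membership in a ball is a condition on each column separately, so $C''$ lies in the ball. By causality, $\widehat G(C'')[t]=\widehat G(C')[t]$. Now apply the contraction to $C$ and $C''$.

(b) Equation (5) gives $A\widehat g=\widehat g-g$. Thus $(I-A)^{-1}g=\widehat g$ and $Me=\sigma(e)\widehat g$. If $\chi<1$, then (8), applied to the absolute values of the entries of $e$, gives $\|Me\|_\omega\le\rho\|e\|_\omega$. If $\chi\ge1$, then $\widehat g\ne0$ and $M\widehat g=\chi\widehat g$, so every induced norm of $M$ is at least one.

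(c) We have $r_k\le\varepsilon h_0\chi^k/(1-\chi)$. In particular, $r_0\|\widehat g\|_\omega\le\varepsilon D_\omega/(1-\chi)\le R$, so $Q\subseteq\mathcal B$. Proposition 1 then gives the fixed point and all the error bounds. For $C\in\mathcal B$, part (a) and the case $k=0$ of (7) give $\|\widehat G(C)-C^{\rm pl}\|_\omega\le\rho R+\varepsilon D_\omega\le R$. ∎

**A weaker starting condition.** The hypothesis $\varepsilon D_\omega\le(1-\rho)R$ was needed in full only for invariance of the whole ball. The other conclusions of (c) already hold when $\varepsilon D_\omega\le(1-\chi)R$.

**The earlier contraction condition.** JR Theorems B.4 and B.6 use the weights $w=(I-A)^{-1}\mathbf 1$ and the rate $\varepsilon\eta<1$, where $\eta=\max_i(Bw)_i$. Since $(I-A)^{-1}=\sum_jA^j$ is nonnegative, we have $w\ge\mathbf 1$ and $Mw\le\varepsilon\eta w$. This gives (8) for the pair $(w,\varepsilon\eta)$, and $M\widehat g=\chi\widehat g$ gives $\chi\le\varepsilon\eta$. The proofs of (a) and (c) use nothing else about $(\omega,\rho)$, so they cover those theorems too.

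### B.4 Sharpness of the bound

We now construct layers for which the estimates above become equalities. As in the worst cases of Song et al. (2021, Example 3) and JR Appendix B.1.6, each position reads only its predecessor.

**Proposition B.2** (An extremal system). *Fix nonnegative constants $a_j,b_j,\kappa_j,\lambda,\varepsilon,h_0$ and a layer $i$ with $\varepsilon h_0\widehat g_i>0$. There are systems (1)–(2), one for each $T$, that satisfy Assumption 1 on all caches with these constants and whose iterates from $C^{\rm pl}$ obey, for every $k\ge0$,*
$$\lim_{T\to\infty}\|C_i^{(k)}-C_i^\star\|=\varepsilon h_0\widehat g_i\sum_{j\ge k}\chi^j.$$
*The limit equals the bound of Theorem 1(c) when $\chi<1$ and is infinite otherwise.*

*Proof.* We work with infinite scalar sequences and obtain length $T$ by truncation, which causality permits. Let $Z$ be the shift, with $(Zc)_0=0$ and $(Zc)_t=c_{t-1}$. Take
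$$z_d=0,\qquad F_j(h,c)=a_jh+b_jZc,\qquad V_j(h)=\kappa_jh,\qquad H(z_d,u)=h_0\mathbf 1+\lambda u.$$
Assumption 1 holds, and $N$ and $S_p$ are linear with nonnegative coefficients. The increments $D^{(j)}=C^{(j+1)}-C^{(j)}$ satisfy
$$D^{(0)}=N(\varepsilon h_0\mathbf 1),\qquad D^{(j+1)}=N\big(\varepsilon\lambda S_p(D^{(j)})\big),$$
so they are nonnegative.

The shift preserves the final value of an eventually constant sequence. Hence, if $x$ is eventually $y$, the columns of $N(x)$ are eventually $y\widehat g$. Likewise, if the columns of $C$ are eventually $e$, then $S_p(C)$ is eventually $s_p(e)$. By (5) and induction, $D_i^{(j)}$ is eventually $\varepsilon h_0\chi^j\widehat g_i$.

Fix $n\ge k$. For all large $T$, the entry at position $T-1$ of $C_i^\star-C_i^{(k)}=\sum_{j=k}^{T-1}D_i^{(j)}$ is therefore at least $\varepsilon h_0\widehat g_i\sum_{j=k}^n\chi^j$. Letting $n\to\infty$ gives the lower bound, and Proposition 1 gives the upper bound. ∎

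### B.5 The training gradient

Let the mixer depend on parameters $\theta$ in an open set $\Theta$. The plain cache does not depend on $\theta$. We fix a cache norm $\|\cdot\|_w$, the Euclidean norm on parameters, and the induced norms on derivatives. The hypotheses below are those of JR Assumptions B.8 and B.9.

**Theorem B.3** (JR Theorems B.11 and B.12). *Let $\mathcal B$ be a closed ball about $C^{\rm pl}$ that every $\widehat G_\theta$ maps into itself. Suppose that:*

1. *The map $\widehat G_\theta(C)$ is jointly $C^1$ near $\Theta\times\mathcal B$. On this set, $\|D_C\widehat G_\theta\|\le q$ with $0<q<1$ and $\|D_\theta\widehat G_\theta\|\le M_\theta$. These two derivatives are Lipschitz in $C$ with constants $L_{CC}$ and $L_{C\theta}$.*
2. *The loss $h$ is $C^1$ near $\mathcal B$. On $\mathcal B$, its derivative is bounded by $M_h$ and is $L_h$-Lipschitz.*

*Put $\overline P=M_\theta/(1-q)$, $E_0=\|C^{\rm pl}-C^\star\|_w$, and $c=(L_{CC}\overline P+L_{C\theta})E_0$. Then $C^\star$ is $C^1$ in $\theta$, and the iterates from $C^{\rm pl}$ satisfy, for $k\ge1$,*
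$$\begin{aligned}\|D_\theta C^{(k)}-D_\theta C^\star\|&\le\overline Pq^k+c\,kq^{k-1},\\ \|\nabla_\theta h(C^{(k)})-\nabla_\theta h(C^\star)\|_2&\le\overline P(M_h+L_hE_0)\,q^k+M_hc\,kq^{k-1}.\end{aligned}$$

*Proof.* Lemma 1 gives $C^\star=C^{(T)}=C^{(T+1)}$ throughout $\Theta$. So $C^\star$ is a fixed point in $\mathcal B$ and is $C^1$ in $\theta$. The mean value inequality gives $\|C^{(k)}-C^\star\|_w\le E_0q^k$.

Write $P_k=D_\theta C^{(k)}$, and let $J_k$ and $Y_k$ be $D_C\widehat G_\theta$ and $D_\theta\widehat G_\theta$ at $C^{(k)}$. Then $P_0=0$ and $P_{k+1}=J_kP_k+Y_k$, so $\|P_k\|\le\overline P$ for all $k$. Since $P_T=P_{T+1}=D_\theta C^\star$, subtracting the recursion at $T$ from the one at $k$ gives
$$P_{k+1}-P_T=J_k(P_k-P_T)+(J_k-J_T)P_T+(Y_k-Y_T).$$
Thus $\|P_{k+1}-P_T\|\le q\|P_k-P_T\|+cq^k$, and induction proves the first bound. The difference of the loss derivatives is
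$$Dh(C^{(k)})(P_k-P_T)+\big(Dh(C^{(k)})-Dh(C^\star)\big)P_T.$$
Its norm is at most $M_h\|P_k-P_T\|+L_hE_0q^k\overline P$, which proves the second. ∎

**Relation to earlier proofs.** The error recursion is the one behind Grazzi et al. (2020, Proposition 2.1) and JR Theorem B.11. The only saving here is the identity $C^\star=C^{(T)}$, which JR also notes. It replaces the differentiability argument and Neumann series of JR Lemma B.10.
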